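\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Solw}{Sol^w}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{Disconnected Pareto solution sets in convex vector optimization:
A characterization by epigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study which disconnected subsets of $\R^n$ are, after
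appending zero coordinates, solution sets of convex vector optimization
problems. Such a set is a Pareto solution set if and only if, in suitable
linear coordinates, it is the part of the epigraph of a lower semi-continuous
function that lies over a $G_\delta$ set. If it contains no line, it is a weak
Pareto solution set if and only if it is closed and has a recession direction.
In both cases, $n+1$ convex $C^\infty$ objectives on $\R^{n+1}$ suffice. In
general, neither the number of objectives nor the number of variables can be
lowered, and $C^\infty$ cannot be replaced by real analytic. In particular, we
answer a question of Hieu, K\"obis, K\"obis, and Schm\"olling. We also
construct smooth convex problems whose solution set is connected and unbounded,
although each path component is a point or a compact segment.
\end{abstract}

\noindent\textbf{Keywords} Convex vector optimization $\cdot$ disconnectedness
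$\cdot$ unboundedness $\cdot$ recession direction $\cdot$ epigraph $\cdot$
path component

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 90C25
$\cdot$ 90C31 $\cdot$ 54C60

\section{Introduction}

Connectedness is one of the basic structural properties of solution sets in
vector optimization; see \cite[Chapter~6]{luc} and \cite[Chapter~3]{ehrgott}.
For convex problems it holds under compactness assumptions, by results going
back to Naccache \cite{naccache} and Warburton \cite{warburton}; see also
\cite{helbig}.

Less is known without compactness. Hoa et al.\ \cite{hoa} and Hieu et al.\
\cite[Theorem~6.1]{hkks} gave conditions under which a disconnected weak Pareto
solution set of a quasi-convex problem has only unbounded components. For
convex polynomial data, the weak Pareto solution set is connected. This was
shown in \cite[Theorem~6.4]{hkks} when the weighted-sum solution mapping has
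bounded values, and recently by Hieu \cite{hieu26} without that assumption.
Whether a general convex problem can have a disconnected solution set was left
open in \cite[Remark~6.1]{hkks}, and the question is raised again in
\cite[Section~4.3]{hieu26}.

Our aim is to find out exactly how far connectedness can fail for convex data.
It turns out that convexity forces a disconnected solution set to be a union of
parallel rays, and forces very little else.

The first part of the paper provides two tools. In Lemma~\ref{lm:main}, we
construct a smooth convex function that touches a given convex function
precisely along a prescribed epigraph. This is a result of inverse maximum
type. The closest earlier ones that we know are due to Komiya \cite{komiya},
for quasi-concave objectives and nonempty compact solution sets, and to Baes,
Diehl, and Necoara \cite{baes}, for jointly convex objectives and continuous
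single-valued solution mappings. We need solution sets that are empty or
unbounded, together with control of the infimum where it is not attained. In
Proposition~\ref{pr:nec}, we derive necessary conditions for disconnectedness
by splitting the problem along a recession direction, as is done for
polynomial data in \cite[Section~3.3]{hieu26}.

In the second part, we show that the necessary conditions are sufficient once
one variable is added. Theorem~\ref{th:pareto} characterizes all disconnected
Pareto solution sets, and Theorem~\ref{th:weak} characterizes the disconnected
weak Pareto solution sets that contain no line. For closed subsets of $\R^n_+$,
no variable has to be added and $n$ objectives suffice
(Theorem~\ref{th:orthant}). All these counts are optimal in the worst case
(Theorem~\ref{th:lower}). Finally, Theorem~\ref{th:path} shows that the
connectedness and unboundedness results of \cite{hkks} have no counterparts for
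paths, even for smooth convex problems. The closest examples known to us are
the non-convergent central paths of Bolte and Pauwels \cite{bolte} and, in
bifurcation theory, the connected solution sets without paths of Toland
\cite{toland}.

Five sections follow. Section~\ref{s:pre} fixes the notation.
Sections~\ref{s:contact} and~\ref{s:nec} contain the two tools.
Section~\ref{s:char} applies them to disconnected solution sets, and
Section~\ref{s:path} applies them to connected ones.

\section{Preliminaries}\label{s:pre}

A \emph{convex problem} in $\R^N$ consists of a nonempty closed convex set
$K\subseteq\R^N$ and a mapping $f=(f_1,\dots,f_m):K\to\R^m$ with continuous
convex components. Inequalities between vectors are componentwise. For
$x,x'\in K$, we say that $x'$ \emph{dominates} $x$ if $f(x')\le f(x)$ and
$f(x')\ne f(x)$, and \emph{strictly dominates} $x$ if $f_i(x')<f_i(x)$ for all
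$i$. The points that are not dominated form the \emph{Pareto solution set}
$\Sol(K,f)$. Those that are not strictly dominated form the \emph{weak Pareto
solution set} $\Solw(K,f)$. If $x$ belongs to one of these sets and
$f(x')\le f(x)$, then $x'$ belongs to the same set. The empty set counts as
connected.

The set $\Solw(K,f)$ is closed. The set $\Sol(K,f)$ is a $G_\delta$ set,
because its complement in $K$ is the union over $k\ge1$ of the closed sets
\[
\Big\{x\in K:\ \exists x'\in K,\ \|x'\|\le k,\ f(x')\le f(x),\
\sum_i f_i(x')\le\sum_i f_i(x)-\tfrac1k\Big\}.
\]

Let $\Delta$ be the standard simplex in $\R^m$. For $\xi\in\Delta$, let
$\Theta(\xi)$ be the set of minimizers of $f_\xi:=\sum_i\xi_if_i$ over $K$.
This is the mapping $\Theta_1$ of \cite{hkks}. It has closed graph, and
\begin{equation}\label{eq:scal}
\Theta(\ri\Delta)\subseteq\Sol(K,f)\subseteq\Solw(K,f)=\Theta(\Delta);
\end{equation}
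see \cite[Lemma~5.1 and Remark~5.2]{hkks}.

A vector $d\neq0$ is a \emph{recession direction} of a set $S$, convex or not,
if $S+\R_+d\subseteq S$. The \emph{recession cone of the problem} is the convex
cone
\[
R:=\{d\in\R^N:\ x+\rho d\in K\text{ and }f(x+\rho d)\le f(x)
\text{ for all }x\in K,\ \rho\ge0\}.
\]
By \cite[Theorems~8.3, 8.4, and~8.7]{rock}, $R$ is the recession cone of every
nonempty \emph{section} $L(y):=\{x\in K:f(x)\le y\}$. In particular, the
direction of any ray contained in a section lies in $R$, and all sections are
compact if $R=\{0\}$.

Lower semi-continuous (lsc) functions take values in $\R\cup\{+\infty\}$. For
such a function $\varphi$ on $\R^p$, we write
$\epi\varphi:=\{(u,t)\in\R^p\times\R:t\ge\varphi(u)\}$. These epigraphs are
exactly the closed sets that have the recession direction $(0,1)$ and contain
no line parallel to it.

For each $p\ge1$, we fix the vertices $v_1,\dots,v_{p+1}$ of a simplex in
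$\R^p$ that contains the unit ball, and we put $r(u):=\sqrt{1+\|u\|^2}$. The
Hessian of $r$ is positive definite and $\|\nabla r\|<1$. Hence, for every
$u\in\R^p$, there are numbers $\lambda_i(u)$ with
\begin{equation}\label{eq:lambda}
\lambda_i(u)>0,\qquad\sum_{i=1}^{p+1}\lambda_i(u)=1,\qquad
\sum_{i=1}^{p+1}\lambda_i(u)v_i=-\nabla r(u).
\end{equation}

\section{Convex functions having prescribed contact sets}\label{s:contact}

All our general constructions rest on the next lemma. Note that $\varphi$ need
not be convex or continuous.

\begin{lemma}\label{lm:main}
Let $q\in C^\infty(\R^p)$ have a positive definite Hessian everywhere. Let
$\varphi$ be lsc on $\R^p$, and assume that $q+\varphi$ is bounded from below.
Then, there is a convex function $H\in C^\infty(\R^p\times\R)$ such that
\begin{description}
\item[\rm(a)] $H(u,t)\ge q(u)$, with equality if and only if $t\ge\varphi(u)$;
\item[\rm(b)] $H(u,t)\to q(u)$ as $t\to+\infty$, for every $u\in\R^p$.
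\end{description}
\end{lemma}

\begin{proof}
Adding a constant to $q$ and $H$, we may assume that $q+\varphi\ge1$. Then the
open set $\Omega:=\{(u,t):q(u)+t>-3\}$ contains $\epi\varphi$. We first perturb
$q$ on $\Omega$ and then extend the result to the whole space.

Let $\psi\in C^\infty(\R)$ vanish on $(-\infty,0]$ and satisfy
$\psi''(z)=e^{-1/z}$ for $z>0$. Since $\psi''$ is nondecreasing and at most
$1$, we have $0<\psi'(z)\le z\psi''(z)$ and
\begin{equation}\label{eq:psi}
\psi'(z)^2/\psi''(z)\le z^2\qquad\text{for } z>0.
\end{equation}
Let $(B_j,c_j)$, $j\ge1$, enumerate the pairs in which $B_j$ is an open ball
with rational center and radius, $c_j$ is rational, and $\varphi>c_j$ on $B_j$.
Choose $\beta_j\in C^\infty(\R^p)$ positive on $B_j$ and zero elsewhere, and
put
\[
h_j(u,t):=\beta_j(u)^2\,\psi(c_j-t)\ge0 .
\]
Each $h_j$ vanishes on $\epi\varphi$. Since $\varphi$ is lsc, at each point
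outside $\epi\varphi$ some $h_j$ is positive.

We claim that, for fixed $j$ and all small $\varepsilon>0$, the Hessian of
$q+\varepsilon h_j$ is positive semidefinite on $\Omega$. On $\Omega$, the
function $h_j$ and all its derivatives vanish outside the bounded set
\[
\Omega_j:=\{(u,t)\in\Omega:\ u\in\cl B_j,\ t<c_j\}.
\]
Take $(u,t)\in\Omega_j$ and $(a,b)\in\R^p\times\R$. Write $z=c_j-t$,
$\beta=\beta_j(u)$, $\beta'=\ip{\nabla\beta_j(u)}{a}$, and
$\beta''=\ip{\nabla^2\beta_j(u)a}{a}$. The second derivative of $h_j$ in the
direction $(a,b)$ equals
\[
2(\beta'^2+\beta\beta'')\psi(z)-4(\beta b)\beta'\psi'(z)+(\beta b)^2\psi''(z).
\]
Completing the square in $\beta b$ and using \eqref{eq:psi}, we bound this from
below by
\[
2\beta\beta''\psi(z)-4z^2\beta'^2\ \ge\ -C_j\|a\|^2,
\]
where $C_j$ depends only on $j$. As $\nabla^2q$ is uniformly positive definite
on $\cl B_j$, the claim follows.

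Now choose $\varepsilon_j>0$ so small that $q+2^j\varepsilon_jh_j$ has a
positive semidefinite Hessian on $\Omega$, and that all partial derivatives of
$\varepsilon_jh_j$ of orders $0,\dots,j$ are bounded by $2^{-j}$ in absolute
value on $\Omega$. Then $h:=\sum_j\varepsilon_jh_j$ is $C^\infty$ on $\Omega$,
and
\[
q+h=\sum_{j\ge1}2^{-j}\big(q+2^j\varepsilon_jh_j\big)
\]
has a positive semidefinite Hessian there. Moreover, $0\le h\le1$, and $h$
vanishes exactly on $\epi\varphi$. By uniform convergence, $h(u,t)\to0$ as
$t\to+\infty$.

Let $\mu$ be the convolution of $z\mapsto\max\{z,0\}$ with an even mollifier
supported in $[-1,1]$. It is smooth, convex, and nondecreasing. It satisfies
$\mu(z)=0$ for $z\le-1$, $\mu(z)=z$ for $z\ge1$, and $\mu(z)\ge z$ everywhere.
Define
\[
H(u,t):=\begin{cases}
-t+\mu\big(q(u)+h(u,t)+t\big)&\text{if } q(u)+t>-3,\\
-t&\text{if } q(u)+t<-2.
\end{cases}
\]
The two open regions cover $\R^p\times\R$, and the formulas agree on their
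overlap because $h\le1$. Thus $H$ is $C^\infty$. Its Hessian is positive
semidefinite on both regions, since $\mu',\mu''\ge0$. Hence $H$ is convex.

Outside $\Omega$ we have $H=-t>q$, and on $\Omega$ we have $H\ge q+h$. So
$H>q$ outside $\epi\varphi$. Where $q(u)+t\ge1$, we have $H=q+h$. This gives
$H=q$ on $\epi\varphi$, and it also gives (b).
\end{proof}

With one more variable $s$, we obtain a version that applies to every lsc
function and whose limit function has the monotonicity needed later.

\begin{lemma}\label{lm:extra}
Let $\varphi$ be lsc on $\R^p$. Then, there are $g\in C^\infty(\R)$ with $g'>0$
and a convex function $H\in C^\infty(\R^p\times\R\times\R)$ such that
\begin{description}
\item[\rm(a)] $H(u,s,t)\ge g(r(u)-s)$, with equality exactly on
$T:=\{(u,0,t):t\ge\varphi(u)\}$;
\item[\rm(b)] $H(u,s,t)\to g(r(u)-s)$ as $t\to+\infty$, for every $(u,s)$.
\end{description}
\end{lemma}

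\begin{proof}
For $k\ge1$, choose $M_k\ge0$ such that $\varphi\ge-M_k$ on the compact set
$\{r\le k+1\}$. With $\psi$ as above, put
\[
g(z):=e^z+\sum_{k\ge1}M_k\,\frac{\psi(z-k+1)}{\psi(1)}.
\]
The sum is locally finite, and $g',g''>0$. If $k\le r(u)\le k+1$, then
$g(r(u))\ge M_k\ge-\varphi(u)$. The second derivative of $q(u,s):=g(r(u)-s)$ in
a direction $(a,b)\ne0$ is
\[
g''\cdot\big(\ip{\nabla r}{a}-b\big)^2+g'\cdot\ip{\nabla^2r\,a}{a}>0 .
\]
It remains to apply Lemma~\ref{lm:main} to $q$ and to the lsc function that
equals $\varphi(u)$ for $s=0$ and $+\infty$ for $s\ne0$.
\end{proof}

\section{Convex problems having disconnected solution sets}\label{s:nec}

In this section, $(K,f)$ is a convex problem with recession cone $R$. The
following lemma is classical in substance \cite{naccache,warburton,luc,helbig};
we include a short proof.

\begin{lemma}\label{lm:conn}
If $R$ is a linear subspace, then $\Sol(K,f)$ and $\Solw(K,f)$ are nonempty and
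connected.
\end{lemma}

\begin{proof}
We have $K+R=K$, and $f$ is constant along $R$. So each solution set is the sum
of $R$ and the corresponding solution set over $K\cap R^\perp$. We may
therefore assume that $R=\{0\}$, which makes all sections compact. The
minimizers of $F:=f_1+\dots+f_m$ over a nonempty section then form a nonempty
convex subset of $\Sol(K,f)$.

Let $x^0,x^1\in\Sol(K,f)$. For $\tau\in[0,1]$, the section
$L_\tau:=L\big((1-\tau)f(x^0)+\tau f(x^1)\big)$ contains
$(1-\tau)x^0+\tau x^1$, and all $L_\tau$ lie in one compact section. Let
$\nu(\tau)$ be the minimum of $F$ over $L_\tau$, and let $\Gamma(\tau)$ be the
set of minimizers. The function $\nu$ is convex on $[0,1]$, hence upper
semi-continuous. It follows that the graph
$\{(\tau,x):x\in L_\tau,\ F(x)\le\nu(\tau)\}$ of $\Gamma$ is compact. Thus
$\Gamma$ is upper semi-continuous with nonempty connected values, and such a
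mapping takes connected sets to connected sets \cite[Theorem~3.1]{warburton}.
The set $\Gamma([0,1])\subseteq\Sol(K,f)$ contains $x^0$ and $x^1$, so
$\Sol(K,f)$ is connected.

If $x\in\Solw(K,f)$, then the convex set $L(f(x))$ contains $x$, lies in
$\Solw(K,f)$, and meets $\Sol(K,f)$. Hence $\Solw(K,f)$ is connected as well.
\end{proof}

\begin{proposition}\label{pr:nec}
Assume that $\Sol(K,f)$ or $\Solw(K,f)$ is disconnected. Then, there is
$d\in R$ with $-d\notin R$, and
\begin{description}
\item[\rm(a)] $d$ is a recession direction of both solution sets;
\item[\rm(b)] $f$ is constant on the intersection of $\cl\Sol(K,f)$ with any
line parallel to $d$;
\item[\rm(c)] $\cl\Sol(K,f)$ contains no line parallel to $d$.
\end{description}
\end{proposition}

\begin{proof}
By Lemma~\ref{lm:conn}, the convex cone $R$ is not a subspace, so $d$ exists.
Assertion (a) follows from $f(x+\rho d)\le f(x)$ for $\rho\ge0$. This
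inequality is an equality for $x\in\Sol(K,f)$ and, by continuity, for
$x\in\cl\Sol(K,f)$. This proves (b). By (b), a line as in (c) would lie in a
section, and this would give $-d\in R$.
\end{proof}

\begin{remark}\label{rm:flat}
Suppose, in addition, that $K$ contains a line parallel to $d$, so that
$K+\R d=K$. We call $f_i$ \emph{flat} if it is constant on every line in $K$
parallel to $d$. Since $-d\notin R$, at least one objective is not flat. By
\cite[Theorem~8.6]{rock}, a non-flat objective satisfies
$f_i(x-\rho d)\to+\infty$ as $\rho\to+\infty$, for every $x\in K$.
\end{remark}

The following explicit problem already answers the question in
\cite[Remark~6.1]{hkks}.

\begin{example}\label{ex:two}
Let $K=\R\times[2,+\infty)$ and
\[
f_1(u,t)=(u-1)^2+\frac{(u^2-1)^2}{t},\qquad
f_2(u,t)=(u+1)^2+\frac{(u^2-1)^2}{t}.
\]
Both functions are convex on $K$, since their second derivative in the
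direction $(a,b)$ is
\[
\Big(2+\frac{4(u^2-1)}{t}\Big)a^2+\frac2t\Big(2ua-\frac{(u^2-1)b}{t}\Big)^2\ge0 .
\]
If $u\ne\pm1$, increasing $t$ lowers both objectives. The objective vector is
$(0,4)$ for $u=1$ and $(4,0)$ for $u=-1$, and both objectives are positive
elsewhere. Hence
\[
\Sol(K,f)=\Solw(K,f)=\{-1,1\}\times[2,+\infty).
\]
\end{example}

\section{Application to the characterization of solution sets}\label{s:char}

Let $n\ge2$ and $p=n-1$. We say that a convex problem in
$\R^N=\R^n\times\R^{N-n}$, where $N\ge n$, \emph{realizes} $S\subseteq\R^n$ as
its (weak) Pareto solution set if that solution set equals $S\times\{0\}$.

\subsection{Realization theorems}

\begin{theorem}\label{th:pareto}
For a disconnected set $S\subseteq\R^n$, the following are equivalent:
\begin{description}
\item[\rm(a)] some convex problem realizes $S$ as its Pareto solution set;
\item[\rm(b)] in suitable linear coordinates,
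$S=\{(u,t):u\in G,\ t\ge\varphi(u)\}$, where $G\subseteq\R^{n-1}$ is a
$G_\delta$ set and $\varphi:\R^{n-1}\to\R\cup\{+\infty\}$ is lsc;
\item[\rm(c)] $S\times\{0\}=\Sol(\R^{n+1},f)$ for some convex $C^\infty$
functions $f_1,\dots,f_{n+1}$.
\end{description}
\end{theorem}

\begin{proof}
Clearly, (c) implies (a). Assume (a), and take $d$ from
Proposition~\ref{pr:nec}. As a recession direction of the nonempty set
$S\times\{0\}$, it lies in $\R^n\times\{0\}$. Choose coordinates $(u,t)$ on
$\R^n$ in which $d=(0,1)$. By parts (a) and (c) of the proposition,
$\cl S=\epi\varphi$ for an lsc function $\varphi$. Since $S$ is a $G_\delta$
set, $(\cl S)\setminus S$ is a countable union of compact sets, and so is its
projection $E$ to the $u$-space. By part (b) of the proposition, each vertical
ray $\{(u,t):t\ge\varphi(u)\}$ is contained in $S$ or disjoint from $S$. Thus
(b) holds with $G=\R^{n-1}\setminus E$.

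Now assume (b). Write $\R^{n-1}\setminus G=\bigcup_{k\ge1}E_k$ with closed sets
$E_k$, and put
\[
\sigma(u):=\max\big(\{0\}\cup\{1/k:u\in E_k\}\big).
\]
For $c>0$, the set $\{\sigma\ge c\}$ is a finite union of sets $E_k$. Hence
$\sigma$ is upper semi-continuous. It takes values in $[0,1]$ and vanishes
exactly on $G$. Apply Lemma~\ref{lm:main} to $r$ and $-\sigma$, and reverse the
sign of the last variable. This gives a convex $C^\infty$ function $P$ with
\[
P(u,s)\ge r(u),\qquad P(u,s)=r(u)\iff s\le\sigma(u).
\]
Take $g$, $H$, and $T$ from Lemma~\ref{lm:extra}. We write points of $\R^{n+1}$
as $x=(u,s,t)$, where $s$ is the added variable, and define
\[
f_i(x):=P(u,s)+\ip{v_i}{u}\quad(i=1,\dots,n),\qquad f_{n+1}(x):=H(u,s,t).
\]

If $x\notin T$, a large increase of $t$ lowers $f_{n+1}$ and leaves the other
objectives unchanged. So $x$ is dominated.

Let $x=(u,0,t)\in T$ with $u\notin G$. The points $(u,\sigma(u),t')$ have the
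same first $n$ objective values as $x$. As $t'\to+\infty$, their last value
tends to $g(r(u)-\sigma(u))<g(r(u))=f_{n+1}(x)$. Again, $x$ is dominated.

Finally, let $x=(u,0,t)\in T$ with $u\in G$, and suppose that $x'=(u',s',t')$
satisfies $f(x')\le f(x)$. Combining the first $n$ inequalities with the
weights \eqref{eq:lambda}, we get
\[
r(u')\le P(u',s')\le r(u)+\ip{\nabla r(u)}{u'-u}.
\]
Strict convexity of $r$ yields $u'=u$ and $P(u,s')=r(u)$. Hence
$f_i(x')=f_i(x)$ for $i\le n$, and $s'\le\sigma(u)=0$. Consequently,
$f_{n+1}(x')\ge g(r(u)-s')\ge g(r(u))=f_{n+1}(x)$. Thus $f(x')=f(x)$, and $x$
is a Pareto solution. This proves (c).
\end{proof}

\begin{theorem}\label{th:weak}
For a disconnected set $S\subseteq\R^n$ that contains no line, the following
are equivalent:
\begin{description}
\item[\rm(a)] some convex problem realizes $S$ as its weak Pareto solution set;
\item[\rm(b)] $S$ is closed and has a recession direction;
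\item[\rm(c)] $S\times\{0\}=\Solw(\R^{n+1},f)=\Sol(\R^{n+1},f)$ for some convex
$C^\infty$ functions $f_1,\dots,f_{n+1}$.
\end{description}
\end{theorem}

\begin{proof}
Clearly, (c) implies (a), and (a) implies (b) by Proposition~\ref{pr:nec}.
Assume (b). In suitable linear coordinates, $S=\epi\varphi$ with $\varphi$ lsc.
Take $g$, $H$, and $T$ from Lemma~\ref{lm:extra}, and define
\[
f_i(u,s,t):=s+\ip{v_i}{u}\quad(i=1,\dots,n),\qquad f_{n+1}:=H .
\]

If $x=(u,s,t)\notin T$, then $H(x)>g(r(u)-s)$. Choose $s'<s$ with
$H(x)>g(r(u)-s')$, and then $t'$ with $H(x)>H(u,s',t')$. The point $(u,s',t')$
strictly dominates $x$.

If $x=(u,0,t)\in T$, then $x$ minimizes the difference of the two sides in
Lemma~\ref{lm:extra}(a). Therefore
$\nabla H(x)=g'(r(u))\,(\nabla r(u),-1,0)$, and \eqref{eq:lambda} gives
\[
\nabla f_{n+1}(x)+g'(r(u))\sum_{i=1}^n\lambda_i(u)\nabla f_i(x)=0 .
\]
All weights are positive, so $x\in\Theta(\ri\Delta)$. By \eqref{eq:scal}, both
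solution sets equal $T$.
\end{proof}

For closed sets in the nonnegative orthant, one variable and one objective can
be saved.

\begin{theorem}\label{th:orthant}
Let $S\subseteq\R^n_+$ be a nonempty closed set having a recession direction.
Then, there are convex $C^\infty$ functions $f_1,\dots,f_n$ on $\R^n$ such that
\[
S=\Theta(\ri\Delta)=\Sol(\R^n,f)=\Solw(\R^n,f).
\]
\end{theorem}

\begin{proof}
The recession direction $d$ lies in $\R^n_+$, so we can scale it to have
coordinate sum $1$. Choose linear coordinates $(u,t)$ with $t=x_1+\dots+x_n$
and $d=(0,1)$. Then $S=\epi\varphi$ with $\varphi\ge0$ lsc. Take $H$ from
Lemma~\ref{lm:main} with $q=r$, and put $f_i(u,t):=H(u,t)+\ip{v_i}{u}$. Outside
$S$, a large increase of $t$ lowers every objective. At $(u,t)\in S$, we have
$\nabla H=(\nabla r(u),0)$, so $\sum_i\lambda_i(u)\nabla f_i=0$. The conclusion
follows from \eqref{eq:scal}.
\end{proof}

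\begin{example}
For every nonempty closed set $X\subseteq\R^{n-1}_+$, the product $X\times\R_+$
is the Pareto and weak Pareto solution set of $n$ smooth convex functions on
$\R^n$. If $X$ is the Cantor set, we obtain a bicriteria problem in the plane
with uncountably many components. By Theorem~\ref{th:pareto},
$(\R\setminus\mathbb Q)\times\R_+$ is realized as a Pareto solution set. The
set $\mathbb Q\times\R_+$ is not, since it is not a $G_\delta$ set.
\end{example}

\begin{remark}
The gradients $\nabla f_i$ in Theorem~\ref{th:orthant} define a symmetric
monotone vector variational inequality on $\R^n$. By the scalarization formulas
in \cite[Theorem~2.1]{hieu21}, its weak Pareto, Pareto, and proper Pareto
solution sets all equal $S$. Hence all three parts of
\cite[Question~5.1]{hieu21} have a negative answer.
\end{remark}

The proofs for polynomial data in \cite{hkks,hieu26} use the convexity of
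$\dom\Theta$. For smooth convex data, this domain has no property beyond the
one forced by closedness of the graph.

\begin{proposition}
Let $m\ge2$. A set $E\subseteq\Delta$ equals $\dom\Theta$ for some convex
problem with $m$ objectives if and only if it is a countable union of compact
sets. In that case, one can take $K=\R^m$ and $C^\infty$ objectives.
\end{proposition}

\begin{proof}
The condition is necessary, since $\dom\Theta$ is a projection of a closed set.
Conversely, let $E=\bigcup_{k\ge1}E_k$ with compact sets $E_k$, and write
$\pi(\xi)=(\xi_1,\dots,\xi_{m-1})$. The function
$\varphi(u):=\inf\{k:u\in\pi(E_k)\}$ is lsc, and it is finite exactly on
$\pi(E)$. Take $H$ from Lemma~\ref{lm:main} with $q(u)=\|u\|^2/2$. Put
$f_i:=H-u_i$ for $i<m$ and $f_m:=H$. Then $f_\xi=H-\ip{\pi(\xi)}{u}$, whence
$\Theta(\xi)=\{(\pi(\xi),t):t\ge\varphi(\pi(\xi))\}$.
\end{proof}

\subsection{Optimality of the realizations}

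Fix $w\in\R^{n-1}$ with $\|w\|=2$, and consider the disconnected subsets
\begin{align*}
S_1&:=\{(u,t):\ \|u\|\in\{0,1,2,\dots\},\ t\ge-\|u\|^2\},\\
S_2&:=\big(\{0\}\cup\{u:0<\|u-w\|\le1\}\big)\times\R_+,\\
S_3&:=\{(u,t):\ u\in[0,1]^{n-1}\cup\{(2,\dots,2)\},\ t\ge4n-\|u\|^2\}
\end{align*}
of $\R^n$. Theorem~\ref{th:pareto} realizes $S_1$ and $S_2$,
Theorem~\ref{th:weak} realizes $S_1$, and Theorem~\ref{th:orthant} realizes
$S_3$. These sets show that the numbers of objectives and variables in the
three theorems cannot be lowered.

\begin{theorem}\label{th:lower}
For every $n\ge2$, the following hold:
\begin{description}
\item[\rm(a)] a convex problem that realizes $S_1$ as its Pareto or weak Pareto
solution set has at least $n+1$ objectives;
\item[\rm(b)] no convex problem in $\R^n$ has weak Pareto solution set $S_1$;
\item[\rm(c)] no convex problem in $\R^n$ has Pareto solution set $S_2$;
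\item[\rm(d)] a convex problem that realizes $S_3$ as its Pareto or weak Pareto
solution set has at least $n$ objectives.
\end{description}
\end{theorem}

\begin{proof}
The ray $\{0\}\times\R_+$ is a component of $S_1$ and of $S_2$. So, for a
problem realizing either set, the direction $d$ in Proposition~\ref{pr:nec} is
that of the positive $t$-axis.

Let $(K,f)$ realize $S_1$ as one of its two solution sets. The convex hull of
$S_1$ is $\R^n$. Hence $K\supseteq\R^n\times\{0\}$, and Remark~\ref{rm:flat}
applies. We restrict the objectives to $\R^n\times\{0\}$, where the flat ones
are functions of $u$ alone. We claim that there is no unit vector
$e\in\R^{n-1}$ with
\begin{equation}\label{eq:e}
f_i(ke)\ge f_i(0)\qquad\text{for all flat $f_i$ and all integers }k\ge1 .
\end{equation}
Indeed, a non-flat $f_i$ satisfies $f_i(0,t_0)>f_i(0,0)$ for some $t_0<0$. A
subgradient at $(0,t_0)$ therefore has a negative $t$-component, and so
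$f_i(ke,-k^2)\to+\infty$ as $k\to\infty$. Together with \eqref{eq:e}, this
gives $f(0,-1)\le f(ke,-k^2)$ for large $k$. Since $(ke,-k^2)\in S_1$, we get
$(0,-1)\in S_1$, which is false. The claim is proved.

(a) If $m\le n$, at most $n-1$ objectives are flat. Choose a subgradient
$a_i\in\R^{n-1}$ of each of them at $u=0$. If these vectors form a basis, let
$e$ solve $\ip{a_i}{e}=1$ for all $i$. Otherwise, let $e\ne0$ be orthogonal to
all of them. After normalization, $e$ satisfies \eqref{eq:e}, a contradiction.

(b) Here $K=\R^n$, and by the claim there is at least one flat objective. The
flat objectives form a convex problem on $\R^{n-1}$. It has no weak Pareto
solution, since such a solution would give a vertical line in
$\Solw(K,f)=S_1$. By Lemma~\ref{lm:conn}, its recession cone contains a unit
vector $-e$. Then $e$ satisfies \eqref{eq:e}, a contradiction.

(c) Suppose that $\Sol(K,f)=S_2$ with $K\subseteq\R^n$. The point $x=(w,1)$ is
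interior to $\cl S_2\subseteq K$ and is dominated by some $x'$. Along the
segment from $x$ to $x'$, each convex function $f_i$ is constant or initially
strictly decreasing, and the latter holds for at least one $i$. Hence the
points of this segment near $x$ are dominated. They must lie in
$(\cl S_2)\setminus S_2=\{w\}\times\R_+$. But $f$ is constant on this ray by
Proposition~\ref{pr:nec}(b), a contradiction.

(d) Suppose that $m<n$, and put $x(u):=(u,4n-\|u\|^2)$. By invariance of
domain, the continuous mapping
\[
[0,1]^{n-1}\to\R^{m-1},\qquad u\mapsto\big(f_i(x(u))-f_m(x(u))\big)_{i<m},
\]
is not injective. So there are $u\ne u'$ with
$f(x(u))-f(x(u'))=c\,(1,\dots,1)$. Both points are weak Pareto solutions, hence
$c=0$. Their midpoint $z$ satisfies $f(z)\le f(x(u))$, so $z\in S_3$. This
contradicts the strict concavity of $4n-\|u\|^2$.
\end{proof}

The regularity of our unconstrained realizations cannot be raised to
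analyticity.

\begin{proposition}
If $f_1,\dots,f_m$ are convex and real analytic on $\R^N$, then
$\Sol(\R^N,f)$ and $\Solw(\R^N,f)$ are connected.
\end{proposition}

\begin{proof}
Take a counterexample with the least $m$, and take $d$ from
Proposition~\ref{pr:nec}. By Remark~\ref{rm:flat}, there is a non-flat
objective. On each line parallel to $d$, every non-flat objective is analytic,
nonincreasing, and nonconstant, hence strictly decreasing. Thus $\Sol(\R^N,f)$
is empty, and the disconnected set is $\Solw(\R^N,f)$. Moreover,
$\Theta(\xi)=\emptyset$ whenever $\xi$ gives positive weight to a non-flat
objective. By \eqref{eq:scal}, deleting the non-flat objectives does not change
the weak Pareto solution set. This contradicts the choice of $m$.
\end{proof}

\begin{remark}\label{rm:lines}
The assumption on lines in Theorem~\ref{th:weak} cannot be dropped. Suppose
that $S=\{0,1\}\times\R$ is realized as a weak Pareto solution set, with the
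least possible $m$. Then $d$ is parallel to the two lines, and
Remark~\ref{rm:flat} applies. Let $x\in S\times\{0\}$. A point that is better
than $x$ in every flat objective would strictly dominate the solution
$x-\rho d$ for large $\rho$. Hence flat objectives exist, and $x$ is a weak
Pareto solution for them alone. Deleting the other objectives therefore does
not change the weak Pareto solution set, a contradiction.
\end{remark}

\section{Application to paths in connected solution sets}\label{s:path}

In a disconnected solution set of a convex problem, every point is joined to
infinity by a ray. In contrast, a connected unbounded solution set may contain
no path to infinity at all.

We use a theorem of Bing \cite{bing}: two disjoint closed subsets of a compact
connected metric space can be separated by a closed set all of whose
subcontinua are hereditarily indecomposable. Such a set contains no arc, so
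every path in it is constant.

\begin{lemma}\label{lm:wild}
For every $p\ge1$, there are bounded functions $\varphi_-\le\varphi_+$ on
$\R^p$, with $\varphi_-$ and $-\varphi_+$ lsc, such that $u$ is constant along
every path in
\[
W:=\{(u,t):\varphi_-(u)\le t\le\varphi_+(u)\}.
\]
\end{lemma}

\begin{proof}
Enumerate the closed balls in $\R^p$ with rational center and radius. In the
$j$-th ball, let $Z_j$ be a set given by Bing's theorem that separates the
boundary sphere from the concentric closed ball of half the radius. Every
nonconstant path in $\R^p$ meets some $Z_j$. Put
$\omega_j(u):=\sin\big(1/\operatorname{dist}(u,Z_j)\big)$ for $u\notin Z_j$,
and let $\omega_j^{\pm}$ be its extension by $\pm1$ on $Z_j$. The uniformly
convergent sums $\varphi_\pm:=\sum_{j\ge1}4^{-j}\omega_j^\pm$ have the required
semi-continuity.

Suppose that $(u(\tau),t(\tau))$ is a path in $W$ with $u$ nonconstant. Let $j$
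be the least index such that $u$ meets $Z_j$. Then
\[
\delta(\tau):=t(\tau)-\sum_{i<j}4^{-i}\omega_i(u(\tau))
\]
is continuous. Whenever $u(\tau)\notin Z_j$, we have
\[
\big|\delta(\tau)-4^{-j}\omega_j(u(\tau))\big|\le\sum_{i>j}4^{-i}
=\tfrac13\,4^{-j}.
\]
The path $u$ does not lie entirely in $Z_j$. So there is an open interval on
which $u(\tau)\notin Z_j$, with an endpoint $\tau_0$ such that
$u(\tau_0)\in Z_j$. By the intermediate value theorem, $\omega_j(u(\tau))$
takes both values $1$ and $-1$ arbitrarily close to $\tau_0$. This gives
$\delta(\tau_0)\ge\frac23\,4^{-j}$ and $\delta(\tau_0)\le-\frac23\,4^{-j}$,
which is impossible.
\end{proof}

\begin{theorem}\label{th:path}
For every $m\ge2$, there are convex $C^\infty$ functions $f_1,\dots,f_m$ on
$\R^m$ with the following properties:
\begin{description}
\item[\rm(a)] $\Sol(\R^m,f)=\Solw(\R^m,f)$, and this set is connected;
\item[\rm(b)] it has uncountably many path components, namely the nonempty
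values of $\Theta$;
\item[\rm(c)] each of them is a point or a compact segment on which $f$ is
constant.
\end{description}
The solution set can be chosen to be compact, and it can be chosen to be
unbounded.
\end{theorem}

\begin{proof}
Let $p=m-1$, take $W$ from Lemma~\ref{lm:wild}, and let $q$ be either
$\|\cdot\|^2/2$ or $r$. Let $H_-$ and $H_+$ be given by Lemma~\ref{lm:main} for
the functions $\varphi_-$ and $-\varphi_+$, respectively. Then
\[
H(u,t):=\tfrac12\big(H_-(u,t)+H_+(u,-t)\big)\ge q(u),
\]
with equality exactly on $W$. Put $f_i:=H+\ip{v_i}{u}$ for $i=1,\dots,m$. Since
$W$ meets every vertical line,
\[
\Theta(\xi)=\Big\{(u,t)\in W:\ \nabla q(u)=-\sum_i\xi_iv_i\Big\}.
\]
As $\nabla q$ is injective, each nonempty value has the form
$\{u\}\times[\varphi_-(u),\varphi_+(u)]$, and $f$ is constant on it. A point
dominating an element of $\Theta(\xi)$ would itself lie in $\Theta(\xi)$. Hence
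$\Theta(\xi)\subseteq\Sol(\R^m,f)$, and the two solution sets coincide by
\eqref{eq:scal}.

For $q=\|\cdot\|^2/2$, the solution set is the part of $W$ over the simplex
with vertices $-v_i$, which is compact. For $q=r$, it is the whole unbounded
set $W$, by \eqref{eq:lambda}. In both cases, (b) and (c) follow from
Lemma~\ref{lm:wild}. In particular, the solution set contains no ray, so it is
connected by Proposition~\ref{pr:nec}.
\end{proof}

\begin{remark}
The compact version shows that a bounded weak Pareto solution set of a convex
problem need not be path-connected; compare \cite[Theorem~6.1]{hkks}. In the
unbounded version, $\Theta$ has bounded values and a non-closed domain, as in
\cite[Theorem~6.3]{hkks}, yet no path component is unbounded.
\end{remark}

\section*{Perspectives and future work}

Our characterization does not cover disconnected weak Pareto solution sets that
contain a line. Remark~\ref{rm:lines} shows that further restrictions appear
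there, coming from the solution sets of subfamilies of the objectives. It would
also be interesting to determine the least number of objectives needed for an
individual set, since Theorem~\ref{th:lower} concerns only the worst case.

\end{document}
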